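# The Price of Probing the Leaders in the Search for a Hidden Markov Anomaly

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes is anomalous. Its hidden state moves from normal to abnormal with probability $\alpha$ and back with probability $\beta$, and $K$ processes can be probed at a time. The ADHM algorithm of Citron, Cohen and Zhao probes the $K$ processes with the largest sum log-likelihood ratios. Its existing analysis assumes an oracle for the distribution of the hidden state.

We determine how far ADHM can be improved without the oracle. We take $K\ge2$, run ADHM with one belief per process, and compare its Bayes risk with the minimum over all strategies as the cost per time step vanishes. If $\alpha+\beta\le1$, no strategy gains more than a factor $\min\{30,\,2+\alpha/\beta\}$. If $\alpha+\beta\le1.9$, the largest possible gain, over all $M$, $K$ and observation distributions with finite divergence, is within absolute constant factors of
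$$1+\frac{B}{\log(1/\beta)+\log(e+B)},\qquad B=\log\frac1{1-\alpha}.$$
This quantity is unbounded, and an example with three processes attains its order. For $1<\alpha+\beta\le1.9$, holding each selection for two steps reduces the loss to an absolute constant.

## I. Introduction

Faults and intrusions are often intermittent. A compromised component may behave normally for long periods, so the value of an observation depends on when it is taken. Citron, Cohen and Zhao [1] model this by a target, located in one of $M$ cells, whose observations follow a two-state hidden Markov model (HMM). Their algorithm, Anomaly Detection under Hidden Markov model (ADHM), ranks the cells by their sum log-likelihood ratios (LLRs) and probes the $K$ leaders.

The ranking says which cells are suspicious, but not whether probing them now is informative. A cell that has just looked normal may remain a leader although a second look would reveal almost nothing. It may also lose its place just when a second look would be decisive. This paper quantifies the cost of both effects.

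### A. Probing the Leaders

The problem belongs to active hypothesis testing, which began with Chernoff [2]. Cohen and Zhao [3, Theorem 1] solved the i.i.d. case. For $K<M$ the optimal Bayes risk is asymptotic to $c|\log c|/I^*$, where $c$ is the cost per step and
$$I^*=\max\Big\{D_1+\frac{K-1}{M-1}D_0,\ \frac{K}{M-1}D_0\Big\}.\tag{1}$$
Here $D_1$ is the divergence of the target's distribution from the normal one, and $D_0$ is the reverse divergence. Probing the leaders achieves the first term. It therefore loses at most a factor two when $K\ge2$, but can lose an arbitrary factor when $K=1$. For this reason we assume $K\ge2$.

For an HMM, the analysis in [1] lets an oracle supply the distribution of the hidden state. The information in a probe then does not depend on when the cell was probed before. Optimality without the oracle is left open there.

### B. Main Results

All results concern $K\ge2$, one belief per cell, $0<D(g\|f)<\infty$ for the abnormal and normal distributions $g,f$, and the limit $c\to0$.

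1. For $\alpha+\beta\le1$, the risk of every strategy is asymptotically at least $1/30$ of the risk of ADHM (Theorem 1). The constant does not depend on the number of cells, the signal strength or the mixing time.
2. For every chain with $\alpha+\beta\le1.9$, we find the worst-case loss of ADHM up to absolute constants (Theorem 2). For fixed $\beta\le0.9$ and $\alpha\to1$, it grows like $\log\frac1{1-\alpha}\big/\log\log\frac1{1-\alpha}$.
3. For $1<\alpha+\beta\le1.9$, a variant that ranks the cells only at every other step is within an absolute constant of optimal (Theorem 3).

To our knowledge, these are the first bounds for ADHM with temporal correlation and no oracle.

### C. Other Related Work

Controlled sensing with observed Markov states is treated in [4]. Karthik and Sundaresan [5] find the optimal rate for detecting an odd restless Markov arm under a trembling-hand assumption. Their states are observed without noise, and their policies come from solving Markov decision problems. Following the leader among Wiener processes is optimal from a uniform prior [7], but not from every prior [6]. The sign of the correlation also matters for myopic sensing of Markov channels [8], where the objective is throughput.

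Several of our tools are standard. The domination of the target and the equalization of the other sums adapt [3]. We obtain HMM divergence rates by subadditivity [9], [10], compare divergences through their integrands as in [11], and use Page's CUSUM recursion [12]. The new ingredients are the potential function behind Theorem 1 and the two halves of the proof of Theorem 2.

### D. Organization

Section II gives the model and Section III states the theorems. Section IV describes the hard instance, and Section V concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

Hypothesis $H_m$, which has positive prior probability, places the target in cell $m$. The other cells, called normal, produce independent observations with distribution $f$. The target has a hidden state $X_t\in\{0,1\}$, a stationary Markov chain with transition matrix
$$\mathbf A=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad 0<\alpha,\beta<1.$$
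The chain evolves whether or not it is probed. Given the states, the target's observations are independent, with distribution $f$ in state 0 and $g$ in state 1. All parameters are known, and $0<D(g\|f)<\infty$. We write
$$L=\frac gf,\qquad \tilde g_r=rf+(1-r)g,\qquad p=\frac\beta{\alpha+\beta},\qquad \lambda=1-\alpha-\beta,\qquad B=\log\frac1{1-\alpha}.$$

A strategy $\Gamma$ adaptively selects $K$ cells at each step, where $2\le K\le M$. It stops at a time $\tau$ and declares a cell $\delta$. Its Bayes risk is $R(\Gamma)=P_e(\Gamma)+c\,\mathbf E[\tau]$, where $P_e$ is the error probability. Let $R^*=\inf_\Gamma R(\Gamma)$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## III. The ADHM Algorithm and How Far It Can Be Improved

### A. The Algorithm

Let $T(q)=\beta+\lambda q$. Each cell $i$ starts with sum $S_i(0)=0$ and posterior $q_i(0)=p$. Its belief at time $n$ is $r_i(n)=T(q_i(n-1))$. If it is probed and the observation has likelihood ratio $L$, then
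$$z=r_i(n)+(1-r_i(n))L,\qquad S_i(n)=S_i(n-1)+\log z,\qquad q_i(n)=r_i(n)/z.\tag{2}$$
An unprobed cell is updated in the same way with $L=1$.

ADHM probes the $K$ cells with the largest $S_i(n-1)$, using any fixed rule for ties. It stops when the largest sum exceeds the second largest by at least $|\log c|$, and declares the leader.

**Remark 1.** The description in [1] carries a single belief, updated from all current observations. We apply the forward recursion to each cell separately. This makes $S_i-S_j$ the exact LLR of $H_i$ against $H_j$, which the change of measure in the error analysis of [1] requires.

Define
$$\Lambda(\alpha,\beta)=\sup\ \limsup_{c\to0}\frac{R_{\rm ADHM}}{R^*},\tag{3}$$
where the supremum is over $M\ge K\ge2$, the prior, $f$ and $g$.

### B. Bursty Anomalies

**Theorem 1.** *If $\alpha+\beta\le1$, then $\Lambda(\alpha,\beta)\le\min\{30,\ 2+\alpha/\beta\}$.*

For the chain $\alpha=\beta=0.1$ simulated in [1], the bound is 3. The number 30 cannot be replaced by anything below 2. This follows from (1) with $\alpha+\beta=1$, $M=3$, $K=2$ and $D_0/D_1\to\infty$.

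The intuition is as follows. The target can stay in state 0 for $n$ steps with probability about $e^{-Bn}$, so no strategy rules out a cell at a rate above $B$. ADHM wastes a probe when it returns to a cell too soon. We show that it can do this often only if the sums are already falling at a rate comparable to $B$, up to a term covered by the evidence from the target.

### C. The Order of the Worst-Case Loss

**Theorem 2.** *If $\alpha+\beta\le1.9$, then*
$$\Lambda(\alpha,\beta)\asymp1+\frac{B}{\log(1/\beta)+\log(e+B)}.\tag{4}$$
*The lower bound holds already for $M=3$, $K=2$ and distributions with bounded $|\log L|$.*

Let ADHM-2 be the variant that selects the $K$ leaders at odd times and probes the same cells at the following even time. Its stopping and decision rules are those of ADHM.

**Theorem 3.** *If $1<\alpha+\beta\le1.9$, the quantity (3) for ADHM-2 is at most an absolute constant.*

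The proofs are in the Appendix.

## IV. A Hard Instance

Let $M=3$ and $K=2$, and let $B$ be large. The distribution $f$ has three parts:

- mass $1/2$ at $y=3B$, called a *clear* sample;
- mass $B^{-2}$ at a symbol $*$, called an *alarm*;
- the remaining mass spread uniformly over $[B/8,7B/8]$.

Set $g(y)=e^{-y}f(y)$ for $y\ne*$, and put the rest of $g$ on the alarm.

After a clear sample, a target would almost certainly be abnormal at the next step. A second clear sample at that step is therefore worth about $B$ nats. One step later it is worth only about $\log(1/\beta)$.

ADHM eventually keeps one probe on the target. If the two normal sums are close, its other probe alternates between them and never looks twice in a row. We show that ADHM enters this pattern after $O(B)$ large drops on average, and then stays in it for about $B^2$ steps. The rate of evidence from the target itself is at most $2\log B$.

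This also explains the iterated logarithm in (4). False alarms break the alternation, so they must be rare. Rare false alarms in turn make the target easier to confirm.

## V. Conclusion

With at least two probes and one belief per cell, ADHM is asymptotically within a constant factor of optimal for every chain with $\alpha+\beta\le1$. For negatively correlated chains with $\alpha+\beta\le1.9$, its worst-case loss is given by (4), and holding each selection for two steps reduces it to a constant.

The constants in Theorems 2 and 3 are not optimized, and (4) is large only when $\alpha$ is very close to one. We have not determined the best constant in Theorem 1, the loss for each fixed pair $(M,K)$, or the order of $\Lambda$ for nearly periodic chains with $\alpha+\beta>1.9$.

## VI. Appendix

### A. Preliminaries

Fix the true hypothesis $H_m$, and let $j$ range over the $M'=M-1$ normal cells. Put $k=K-1$ and $\rho=\min\{1,2k/M'\}$. Every step probes at least $k$ and at most $\rho M'$ normal cells.

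Selection rules are run forever, and all observations $y_i(t)$ are drawn whether or not they are seen. Let $\mathbf P_0$ be the law with no target. We write $o_P(n)$ for a term that, divided by $n$, tends to zero in $\mathbf P_m$-probability. In statements about all rules, this convergence is uniform over the rules.

Define
$$h=1-\mathbf E_f\sqrt L=\tfrac12\mathbf E_f(1-\sqrt L)^2,\qquad G(x)=D(f\|\tilde g_{e^{-x}}),\qquad U(r)=D(\tilde g_r\|f).$$
The function $U$ is convex and nonincreasing. Call $x_i(t)=-\log r_i(t)$ the *depth* of cell $i$. A probe of a normal cell at depth $x$ lowers its sum by at most $x$, and by $G(x)$ on average. We call $G(x)$ the *yield* of the probe.

**Lemma 1.** *Let $\chi(x)=x-1+e^{-x}$.*

*(a) $G(0)=0$, $0\le G'\le2h$, and $G/\chi$ is nonincreasing.*

*(b) $rG(-\log r)\le U(r)$, $\ U(r)\ge2h(1-\sqrt r)^2$, and $U(\frac{1+r}2)\ge U(r)/8$.*

*Proof.* Let $r=e^{-x}$ and $z=r+(1-r)L$.

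(a) Since $\mathbf E_fL=1$,
$$G'(x)=r\,\mathbf E_f\frac{1-L}{z}=r(1-r)\,\mathbf E_f\frac{(1-L)^2}{z}.$$
Cauchy–Schwarz gives $r(1-r)(1+\sqrt L)^2\le z$, so $G'\le2h$. The ratio $G'/\chi'=\mathbf E_f[(1-L)^2/(1+(e^x-1)L)]$ is nonincreasing, and hence so is $G/\chi$.

(b) We have $G(x)=\mathbf E_f[z-1-\log z]$ and $U(r)=\mathbf E_f\psi(z)$, where $\psi(z)=z\log z-z+1$. Both integrands vanish with their derivatives at 1. Their second derivatives satisfy $r/z^2\le1/z$ for $z\ge r$, which gives the first claim.

For the second, use $\psi(z)\ge(1-\sqrt z)^2$. Since $1+\sqrt z\le(1+\sqrt r)(1+\sqrt L)$, we also have $|1-\sqrt z|\ge(1-\sqrt r)|1-\sqrt L|$.

The third follows from $\psi(\frac{1+z}2)\ge\psi(z)/8$. For $z\ge1$, compare second derivatives. For $z\le1$, the number $(1-z)^2/8$ lies between the two sides. ∎

For a set $I$ of times, let $Z_i(I)$ be the average of $\prod_{t\in I}L(y_i(t))^{X'_t}$ over an independent copy $X'$ of the chain. Then $e^{S_i(n)}$ is $Z_i$ evaluated at the probing times of cell $i$ up to $n$. The entries of $\mathbf A$ are positive, so there is $\kappa=\kappa(\alpha,\beta)$ such that
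$$|\log Z_i(I\cup I')-\log Z_i(I)-\log Z_i(I')|\le\kappa\quad\text{whenever }\max I<\min I'.\tag{5}$$

Let $\bar S_i$ and $\bar r_i$ be the sum and belief that cell $i$ would have if it were always probed. By (5), the process $\kappa+\log Z_i((s,t])$ is subadditive, with means bounded below linearly. It is also stationary, ergodic and integrable. Kingman's theorem [9] gives constants $D_1,D_0$ with
$$\bar S_m(n)/n\to D_1,\qquad \bar S_j(n)/n\to-D_0,$$
almost surely and in mean. These constants are the Cesàro limits of $\mathbf E_mU(\bar r_m(t))$ and $\mathbf E_0G(-\log\bar r_m(t))$, respectively. Convexity and monotonicity of $U$, and the contribution of the all-zero path to $Z_j$, give
$$U(p)\le D_1\le D(g\|f),\qquad D_0\le B.\tag{6}$$

Let $\Delta(n)=S_m(n)-\max_jS_j(n)$. Let $Y(n)$ be the total yield of all probes of normal cells up to time $n$, divided by $M'$.

**Lemma 2.**

*(a) For all rules, $\Delta(n)\le D_1n+Y(n)+o_P(n)$ and $Y(n)\le D_0n+o_P(n)$.*

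*(b) Under ADHM and ADHM-2, almost surely the target eventually leads forever and every cell is probed infinitely often. Moreover, $S_m(n)=D_1n+o_P(n)$, and $S_j(n)=-Y(n)+o_P(n)$ for each $j$.*

*(c) If $\Delta(n)\le In+o_P(n)$ for every $m$, uniformly over a class of rules, then strategies using these rules have risk at least $(1-o(1))c|\log c|/I$.*

*(d) If $\Delta(n)\ge In-o_P(n)$ for every $m$ under ADHM or ADHM-2, then its risk is at most $(1+o(1))c|\log c|/I$.*

*Proof.* (a) The martingale $\sum_jS_j(n)+M'Y(n)$ has bounded conditional variances, so it is $o_P(n)$. Next, $\mathbf E_me^{S_m(n)-\bar S_m(n)}=\mathbf E_0e^{S_m(n)}=1$. Markov's inequality gives $S_m(n)\le D_1n+o_P(n)$. The first claim follows because a maximum is at least an average.

Given the observed history up to time $n$, the unseen samples of cell $j$ are i.i.d. with law $f$. Hence the conditional mean of $Z_j((s,n])$ is $Z_j$ evaluated at the probing times in $(s,n]$. By Markov's inequality and (5), with probability at least $1-M'/n$,
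$$S_j(n)-S_j(s)\ge\bar S_j(n)-\bar S_j(s)-2\log n-2\kappa\quad\text{for all }j\text{ and }s\le n.\tag{7}$$
Taking $s=0$ proves the second claim.

(b) Let $N_i(n)$ count the probes of cell $i$. Beliefs are bounded away from 1, so $\mathbf E_f\sqrt z\le e^{-\gamma}$ in (2) for some $\gamma>0$. Thus $\exp(S_j/2+\gamma N_j)$ and $\exp(-S_m/2+\gamma N_m)$ are supermartingales. The supremum $W$ of all their exponents satisfies $\mathbf P_m(W>u)\le Me^{-u}$.

When a normal cell $j$ is ranked first, $2W-2\gamma N_j\ge S_j\ge S_m\ge-2W$, and $j$ is then probed. So the target goes unprobed in at most $M'(2W/\gamma+2)$ steps. It follows that
$$\Delta(n)\ge2\gamma n-C'(W+1),\tag{8}$$
where $C'$ depends on the instance. The target therefore eventually leads, and (5) gives the claim about $S_m$.

Let $\vartheta(t)$ be the largest sum among the cells not probed at time $t$, with $\vartheta=-\infty$ if $K=M$. Unprobed sums do not move, and a new selection leaves out the $M-K$ smallest sums. Hence
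$$\vartheta\text{ is nonincreasing.}\tag{9}$$
A cell is at or above $\vartheta$ when selected, and it is probed at most twice before the next selection. So $S_i(t)\ge\vartheta(t)-2x_{\max}$ for all $i$ and $t$, where $x_{\max}$ is the largest possible depth. Some normal cell is probed infinitely often, and its sum tends to $-\infty$. Then $\vartheta\to-\infty$, which forces every cell to be probed infinitely often.

Take two normal cells $i,j$. Let $s$ be the last time up to $n$ at which $j$ is unprobed, or $s=0$ if there is none. Then $S_j(s)\le S_i(s)+2x_{\max}$. By (5), $S_j(n)-S_j(s)\le\bar S_j(n)-\bar S_j(s)+2\kappa$. Apply (7) to cell $i$, and note that $\max_{s\le n}|\bar S(s)+D_0s|=o(n)$ almost surely for both cells. This gives $S_j(n)-S_i(n)\le o_P(n)$. Each normal sum is thus within $o_P(n)$ of their average, which is $-Y(n)+o_P(n)$.

(c) We may assume that the risk is $O(c|\log c|/I)$. Let $n=\lfloor(1-2\epsilon)|\log c|/I\rfloor$. A change of measure at time $n$ gives
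$$\mathbf P_m\big(\tau\le n,\ \delta=m,\ \Delta(n)\le(1-\epsilon)|\log c|\big)\le c^{-(1-\epsilon)}\sum_j\mathbf P_j(\delta=m)\to0.$$
The second and third events have probability tending to one, so $\mathbf P_m(\tau\le n)\to0$.

(d) A change of measure at $\tau$ gives $\mathbf P_m(\delta=j)\le c$. By assumption, $\tau\le(1+\epsilon)|\log c|/I$ with probability tending to one. By (8), $\tau/|\log c|$ is uniformly integrable as $c\to0$. ∎

We need one more observation. Under any rule, the successive samples of a normal cell form an i.i.d. sequence $L_1,L_2,\dots$, extended by independent copies if necessary. Suppose the yield of its $l$-th probe is bounded by a function of this sequence, and the averages of these bounds have limit superior at most $\bar G$ almost surely. Then, for all rules,
$$Y(n)\le\rho\,\bar G\,n+o_P(n).\tag{10}$$

### B. Proof of Theorem 1

Here $\lambda\ge0$ and $T(q)=\lambda q+(1-\lambda)p$. Put $b=\log(1/p)$.

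**Step 1: the bound $2+\alpha/\beta$.** The belief $\bar r=\bar r_m(t)$ is nonincreasing in each earlier likelihood ratio. Also, $L$ is stochastically larger under $g$ than under $f$. Conditioning on the state path and using Lemma 1(b),
$$\mathbf E_0G(-\log\bar r)\le\mathbf E_m[G(-\log\bar r)\mid X_t=0]=\frac{\mathbf E_m[\bar r\,G(-\log\bar r)]}{p}\le\frac{\mathbf E_mU(\bar r)}p.$$
Thus $D_0\le D_1/p$. Since $Y\ge0$, Lemma 2 bounds the risk ratio by $1+1/p=2+\alpha/\beta$. This is below 30 if $b\le3$. From now on $b>3$, so that $D_1\ge1.2h$ by (6) and Lemma 1(b).

**Step 2: a bound for all rules.** A probe multiplies the odds $(1-r)/r$ by $L$. A transition moves them toward $(1-p)/p$ without crossing that value. At the $l$-th probe of a cell they are therefore at most $e^{\eta_l}(1-p)/p$, where $\eta_1=0$ and $\eta_{l+1}=(\eta_l+\log L_l)^+$. So the depth is at most $b+\eta_l$.

The sequence $\eta_l$ is dominated by its stationary ergodic version. That version exceeds $u$ with probability at most $e^{-u}$, by the maximal inequality for the products of the $L_l$, so its mean is at most one. By (6), (10) and Lemmas 1(a) and 2(a), all rules satisfy
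$$Y(n)\le Vn+o_P(n),\qquad V=\min\{B,\ \rho(G(b)+2h)\}.$$
By Lemma 2, it suffices to show that $v=Y(n)/n$ satisfies, under ADHM,
$$D_1+V\le30(D_1+v)+o_P(1).\tag{11}$$

If $e^{b/4}<16M'/k$, then $b<4\log(32/\rho)$. In that case
$$V\le2h\rho\,(1+4\log(32/\rho))\le30h\le25D_1,$$
and (11) holds. We may thus assume $p^{1/4}\le k/(16M')$.

**Step 3: weights.** Let $\varphi(r)=1+\big((\sqrt{r/p}-1)^+\big)^2$. For $r\ge p$ we have $r/(2p)\le\varphi(r)\le r/p$. For $r\ge4p$, the ratio $\varphi(r)/r$ is nondecreasing.

A transition never increases $\varphi$. If $r=T(q)>\sqrt p$, then $q\ge r>4p$, and
$$\frac{\varphi(r)}{\varphi(q)}\le\frac rq\le\lambda+(1-\lambda)\sqrt p\le\sqrt{\lambda+(1-\lambda)p}=e^{-B/2}.\tag{12}$$

A probe of a normal cell replaces its weight $e^S\varphi(r)$ by $e^Sz\varphi(r/z)$. With $u=(\sqrt{r/p}-1)^+$,
$$z\varphi(r/z)=z+\big((\sqrt{r/p}-\sqrt z)^+\big)^2\le z+(u+1-\sqrt z)^2.$$
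Concavity of the square root gives $\mathbf E_f(1-\sqrt z)^2=2\mathbf E_f(1-\sqrt z)\le2h$. Hence
$$\mathbf E_f[z\varphi(r/z)]\le1+u^2+2uh+2h\le(1+3h)\varphi(r).\tag{13}$$

**Step 4: the potential.** Let $\Sigma_k$ be the elementary symmetric polynomial of degree $k$ in $M'$ variables. Define
$$\Phi(t)=\Sigma_k\big((e^{S_j(t)}\varphi(q_j(t)))_j\big),\qquad \omega_j=e^{S_j(t-1)}\varphi(r_j(t)).$$
Then $\Sigma_k(\omega)\le\Phi(t-1)$. By (13) and independence across cells, the conditional mean of $\Phi(t)$ given the past is at most $(1+3h)^k\Sigma_k(\omega)$.

ADHM probes the $k$ highest-ranked normal cells at time $t$. Let $\mathcal S$ consist of those among them with $r_j(t)>p^{1/4}$. Call $t$ *wasteful* if $|\mathcal S|\ge k/2$. We claim that at a wasteful time
$$\Sigma_k(\omega)\le e^{-kB/8}\Phi(t-1).\tag{14}$$

Let $\mathcal A=\{j:r_j(t)>\sqrt p\}$, which contains $\mathcal S$. Let $\mathcal O$ consist of the normal cells that are neither in $\mathcal A$ nor among the $k$ highest. For $i\in\mathcal S$ and $j\in\mathcal O$, the ranking gives
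$$\omega_j/\omega_i\le2p^{1/4}\le k/(8M').$$
Draw a $k$-element set $J$ of normal cells with probability proportional to $\prod_{j\in J}\omega_j$. Exchanging $j$ with $i$ shows that $\Pr(j\in J,\,i\notin J)\le k/(8M')$. Summing over the pairs,
$$\mathbf E\big[|J\cap\mathcal O|\,|\mathcal S\setminus J|\big]\le k|\mathcal S|/8\le|\mathcal S|^2/4.$$
At most $k-|\mathcal S|$ normal cells lie outside $\mathcal A\cup\mathcal O$. Together with $\mathcal S\subseteq\mathcal A$, this gives
$$|J\cap\mathcal A|\ge|\mathcal S|-\min\{|J\cap\mathcal O|,\,|\mathcal S\setminus J|\}.$$
The minimum has mean at most $|\mathcal S|/2$, so $\mathbf E|J\cap\mathcal A|\ge k/4$. By (12) and Jensen's inequality,
$$\Phi(t-1)/\Sigma_k(\omega)\ge\mathbf E\,e^{B|J\cap\mathcal A|/2}\ge e^{kB/8},$$
which is (14).

**Step 5: conclusion.** Let $\theta n$ be the number of wasteful times up to $n$. By Step 4, $\mathbf E_m[\Phi(n)e^{kB\theta n/8}]\le\binom{M'}ke^{3hkn}$. On the other hand, $\log\Phi(n)\ge k\min_jS_j(n)=-kvn+o_P(n)$ by Lemma 2(b). Markov's inequality gives
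$$\theta V\le\theta B\le8v+24h+o_P(1).$$

At every other time, at least $k/2$ probes of normal cells have depth at least $b/4$. We have $b/4\ge\log16$. For $x\ge\log16$, $\chi(4x)\le5.5\chi(x)$, as one sees from the endpoint and the derivatives. Lemma 1(a) then gives
$$v\ge(1-\theta)\frac{k}{2M'}G(b/4)\ge(1-\theta)\frac{\rho\,G(b)}{22}.$$
So $(1-\theta)V\le22v+2h$. Adding the two bounds yields $V\le30v+26h+o_P(1)$. Since $26h\le22D_1$, (11) follows. ∎

### C. Proof of Theorem 3 and of the Upper Bound in Theorem 2

Theorem 1 covers $\lambda\ge0$, so let $\lambda<0$. All beliefs then lie in $[1-\alpha,\beta]$.

**Step 1: reduction.** If $\alpha\le0.95$, Lemma 1(b) and $p\le1-\alpha/2$ give
$$D_0\le G(B)\le20\,U(1-\alpha)\le160\,U(p)\le160D_1.$$
Both algorithms then have risk ratio at most 161.

Assume from now on that $\alpha>0.95$. Then $\beta<0.95$ and $p<1/2$. With $D=D(g\|f)$, Lemma 1(b) gives $2h\le D\le8D_1$. Put
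$$w=\log\frac1\beta>\frac1{20},\qquad a=\log\frac1{\beta(1-\beta)}\in(w,\,w+3).$$
All depths lie in $[w,B]$. By Lemma 1(a),
$$G(x)\lesssim(1+x/x')\,G(x')\qquad\text{for }x\ge0,\ x'\ge1/20.\tag{15}$$

**Step 2: a bound for all rules.** In (2) we have $(1-\beta)\min\{L,1\}\le1-q\le L/r$. The next belief is $r'=e^{-B}q+\beta(1-q)$, so
$$e^{-a}\min\{L,1\}\le r'\le e^{-B}+L/r.\tag{16}$$
In particular, a cell that was not probed in the previous step has depth at most $a$. Let $\xi=\log^+(1/L)$ and
$$Q=\mathbf E_fG(\min\{B,\,a+\xi\}).$$
The $l$-th probe of a cell has depth at most $\min\{B,a+\xi_{l-1}\}$, where $\xi_0=0$. By (10), all rules satisfy $Y(n)\le\rho Qn+o_P(n)$.

**Step 3: two looks in a row.** Suppose a normal cell is to be probed at two consecutive times, whatever the first sample is. Let $x,x'$ be the two depths. By (16), $x+x'\ge\min\{B,\xi\}-\log2$, where $\xi$ comes from the first sample. Since $x\ge w\gtrsim a+1$,
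$$\min\{B,a+\xi\}\lesssim\max\{x,x'\}.$$
By (15), the conditional expected yield of the pair is $\gtrsim Q$.

ADHM-2 makes at least $k$ such pairs every two steps. By the martingale strong law,
$$\liminf_nY(n)/n\gtrsim\rho Q\qquad\text{under ADHM-2.}\tag{17}$$
With Step 2 and Lemma 2, this proves Theorem 3.

**Step 4: easy cases for ADHM.** Every probe of a normal cell yields at least $G(w)$, and $Q\le G(B)\lesssim(B/w)G(w)$. The risk ratio of ADHM is therefore $\lesssim B/w$. This gives the upper bound in (4) if $B$ is below any given absolute constant, or if $a\ge\frac1{16}\log B$.

Assume then that $B$ is large and $a<\frac1{16}\log B$. We must bound the ratio by $O(B/\log B)$. Let $\nu=\mathbf P_f(L\le1/2)$. By Lemma 1(a),
$$Q\le2h(a+1)+2h\nu B.$$
Recall that $h\le\min\{1,D\}$. If $\nu\le1/\log B$ or $D\ge10^{-4}\nu\log B$, then $Q\lesssim D_1B/\log B$, and we are done. The remaining case is
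$$\nu>1/\log B,\qquad D<10^{-4}\nu\log B.$$

**Step 5: false alarms force second looks.** Let $\hat L=\min\{L,B^{1/16}\}$. Since $\psi\ge0$ and $\psi(L)\ge L(\log L-1)$,
$$1-\mathbf E_f\hat L\le\mathbf E_f[L;\,L>B^{1/16}]\le32D/\log B\le0.0032\,\nu.$$
Also $\mathbf E_f(\hat L-1)^2\ge\nu/4$. For $r\le0.95$, the variable $\zeta=r+(1-r)\hat L$ therefore satisfies
$$\mathbf E_f\zeta^2\ge1+(1-r)\,\nu\Big(\frac{1-r}4-0.0064\Big)\ge1+\frac\nu{4000}.$$

Choose $\ell=O(\log^2B)$ with $e^{2a}(1+\nu/4000)^{-\ell}\le1/2$. Split the probes of a normal cell into blocks of $\ell+2$. Consider a block whose first probe is at time $t_0$, and condition on the history before that probe.

Let $\Pi_l$ be the product of the variables $\zeta$ over the first $l$ probes of the block, computed with the actual beliefs. Let $\sigma$ be the first $l$ with $\Pi_l>e^a$. The process $\Pi_l^2(1+\nu/4000)^{-l}$ is a submartingale. Stopping it at $\min\{\sigma,\ell\}$ gives
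$$1\le e^{2a}B^{1/8}\,\mathbf P_m(\sigma\le\ell)+\tfrac12,\qquad\text{so}\qquad\mathbf P_m(\sigma\le\ell)\ge\tfrac12B^{-1/4}.$$

Suppose $\sigma\le\ell$, and let probe $\sigma$ occur at time $t$. Since $\zeta\le z$, the cell's sum then exceeds $\vartheta(t_0)+a$. By (9), the cell is probed at time $t+1$. Probe $\sigma$ had $L>1$, so by (16) the depth at time $t+1$ is at most $a$. The sum thus stays above $\vartheta(t_0)$, and the cell is probed at time $t+2$ whatever the sample at time $t+1$ is.

By Step 3, each block has conditional expected yield $\gtrsim B^{-1/4}Q$. The martingale strong law gives
$$\liminf_n\frac{Y(n)}n\gtrsim\frac{\rho Q}{B^{1/4}\log^2B}.$$
By Step 2 and Lemma 2, the ratio is $\lesssim B^{1/4}\log^2B\lesssim B/\log B$. ∎

### D. Proof of the Lower Bound in Theorem 2

The risk ratio is always at least one. The right side of (4) is bounded unless $B$ is large and $a\le B/100$, so we assume both. Then $\alpha>0.95$ and $\lambda<0$, and Part C applies.

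Take the instance of Section IV. Since $L\le B^2$, we have $D_1\le2\log B$. The clear sample alone gives $G(B)\ge(B-2)/2$ and $Q\ge G(B)/2$. By (17) and Lemma 2, for small $c$,
$$R^*\le R_{\text{ADHM-2}}\lesssim c|\log c|/B.\tag{18}$$

**Step 1: reduction to two cells.** Fix $n_0$. Consider the rule that follows ADHM until time $n_0$, and afterwards always probes the target and the higher-ranked normal cell. By Lemma 2(b), it agrees with ADHM forever with probability tending to one as $n_0\to\infty$. It suffices to prove an almost sure bound on its drift that does not depend on $n_0$.

From now on, the *leader* is the higher normal cell, the *lead* is the distance between the two normal sums, and the *floor* is the smaller sum. A *plunge* is a step in which the floor falls by more than $a$. The floor never falls by more than $B$ in one step. After a plunge, the lead $d$ lies in $(a,B]$, and the leader was not probed in the last step.

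Write $\approx$ for equality up to $O(e^{-B/10})$. The following facts come directly from (2) and (16).

- At depth at most $a$, a clear sample lowers the sum by an amount in $[0,a]$.
- Any clear sample lowers the sum by $\approx$ the depth, and leaves posterior $1-O(e^{-2B})$. If the same cell gives another clear sample in the next step, its sum falls by $\approx B$.
- If it gives $y\in[B/8,7B/8]$ in that next step instead, its sum falls by $\approx y$. Its posterior is then $O(e^{-B/8})$, and its next depth is at most $a$.

Steps 2–4 prescribe a sequence of samples following a plunge.

**Step 2: a lead of moderate size.** If $d\in[B/4,3B/4]$, prescribe two clear samples. Both go to the leader. The other cell then leads by an amount in $[0.24B,0.77B]$.

Otherwise, prescribe a clear sample and then $y\in[0.49B,0.51B]$. Both go to the leader, because $d>a$. The lead now lies in $[0.22B,0.52B]$, and whichever cell leads has depth at most $a$. Prescribe two more clear samples, both of which go to that cell.

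In either case we reach a lead in $[0.2B,0.8B]$, and the trailing cell has just given a clear sample. This takes at most four steps and has probability $\gtrsim1$.

**Step 3: entering the alternation.** Call the leader $i$ and the other cell $j$. Prescribe a clear sample, after which $i$ leads by some $d'\in[0.19B,0.8B]$. Next prescribe $y\in[d'+0.4w,\,d'+0.6w]$, and put $u=y-d'$. Cell $j$ now leads by $\approx u$. Prescribe two more clear samples.

The map $T$ is a contraction, $T(1)=e^{-B}$, and $T^2(0)=e^{-a}+\beta e^{-B}$. The first of the two samples goes to $j$, three steps after its last probe. Its belief is $T^3(1)+O(e^{-2B})$, so its depth is $\approx a$. Since $a>w$, cell $i$ becomes the leader. It is probed two steps after the sample $y$, with belief $T^2(0)+O(e^{-B/8})$, so its depth is also $\approx a$.

Cell $j$ therefore leads again by $\approx u\in[0.4w,0.6w]$. These four steps have probability $\gtrsim w/B\gtrsim1/B$.

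**Step 4: staying in the alternation.** Prescribe no alarm in the next $\lfloor B^2\rfloor$ steps. This has probability at least $1/4$.

Suppose the leader was last probed two steps earlier and was left with posterior at least $1-e^{a-B/8}$. This holds for the first probe of each cell. Its belief is then $\beta+O(e^{a-B/8})$, since $T^2(1)=\beta+O(e^{-B})$. Any sample other than an alarm lowers its sum by $w+O(e^{2a-B/8})\approx w$. Because $1-q\le L/r$, it again leaves posterior at least $1-e^{a-B/8}$.

A lead $u'\in[0.3w,0.7w]$ is thus replaced by a lead $\approx w-u'$ for the other cell. The accumulated error is $O(B^2e^{-B/10})$, which is below $0.1w$ for large $B$. By induction, the cells alternate throughout and no plunge occurs.

**Step 5: counting plunges.** Start a *trial* at each plunge that is not already part of a trial. The trial ends at the first sample that deviates from the prescription, or when the prescription is completed. It contains at most ten plunges: the initial one, at most eight in Steps 2 and 3, and the deviating step.

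Each trial is completed with conditional probability $\gtrsim1/B$. Completed trials are disjoint and last at least $\lfloor B^2\rfloor$ steps. By the martingale strong law, the number of trials up to time $n$ is almost surely at most $O(n/B)+o(n)$.

Plunges therefore lower the floor by $O(n)$ in total, and all other steps lower it by at most $an$. With Lemma 2(b), ADHM satisfies
$$\Delta(n)\le\big(2\log B+a+O(1)\big)n+o_P(n).$$
Lemma 2(c) and (18) give
$$\liminf_{c\to0}\frac{R_{\rm ADHM}}{R^*}\gtrsim\frac B{a+\log B}\asymp\frac{B}{\log(1/\beta)+\log(e+B)}.\qquad∎$$

## References

[1] L. Citron, K. Cohen, and Q. Zhao, "Searching for a hidden Markov anomaly over multiple processes," arXiv:2506.17108, 2025.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, 2015.

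[4] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," *Sequential Analysis*, vol. 34, 2015.

[5] P. N. Karthik and R. Sundaresan, "Detecting an odd restless Markov arm with a trembling hand," arXiv:2005.06255, 2020.

[6] P. A. Ernst, L. C. G. Rogers, and Q. Zhou, "When is it best to follow the leader?" *Stochastic Process. Appl.*, vol. 130, 2020.

[7] T. Y. Simchi, Y. Kochman, and O. Sabag, "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

[8] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[9] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, 1968.

[10] B. G. Leroux, "Maximum-likelihood estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 40, 1992.

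[11] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[12] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.
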